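# Sewage Discharging in a Network: When Is Grand Cooperation Guaranteed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms on a river can gain by coordinating their discharges, but firms outside an agreement take part of what its members save. Liu, Liu, Li and Li (2023) proved that the resulting sewage discharge game has a non-empty core when the firms stand in a line and have concave profits. We study the game on an acyclic river network, where pollutants travel in fixed shares and outsiders act myopically, and obtain three results. First, with concave profits the core is non-empty on every network. Second, with profits that are only continuous and nondecreasing, a network has a non-empty core for all choices of data if and only if each of its undirected cycles is a triangle or a four-cycle whose arcs alternate in direction. These networks include all orientations of trees, and on them the game is totally balanced. Third, every other network carries an instance that needs a subsidy of at least half the cooperative surplus. With $n$ firms the worst-case ratio of subsidy to surplus has order $\sqrt n$, already on networks of treewidth two.

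*Key words:* cooperative game; sewage discharge; core; river network; non-concave profit

## 1. Introduction

River basins have tributaries, deltas and islands. Where a river divides, one cut in discharge benefits several branches at once. Where branches meet, cuts made in different places substitute for one another. Profits are often non-concave as well: a firm may gain nothing from a larger quota until it can run a further production line. Both features affect whether a basin-wide agreement can last.

Liu et al. (2023) model such agreements by the *sewage discharge game* (SDG). A coalition chooses its discharges to maximize its total profit, while each outsider discharges as much as its capacity and the local pollution limit allow. Their main result (their Theorem 3) is that the core is non-empty when the river is a line and profits are increasing, differentiable and concave. They leave sink trees and rooted trees open. This raises three questions. (i) Is the line needed? (ii) On which networks does the geometry alone guarantee stability, with no help from concavity? (iii) How badly can stability fail elsewhere?

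We answer all three for acyclic networks with myopic outsiders.

First, the line is not needed. With concave profits, every network has a non-empty core (Theorem 1).

Second, and this is our main result, we determine exactly the networks on which concavity is not needed either. Call a network *thin* if each cycle of its underlying undirected graph is a triangle or an alternating four-cycle. On a thin network the SDG is totally balanced for all continuous nondecreasing profits (Theorem 2). On every other network the core is empty for some choice of residual rates, bounds and strictly increasing polynomial profits (Theorem 3). In particular, the theorem of Liu et al. holds without concavity on sink trees, on rooted trees, and on trees that both merge and divide.

Third, the loss of stability is abrupt. Thin networks never need a subsidy, while every other network can need half the surplus. Networks that become forests when one firm is deleted can need a subsidy of order $\sqrt n$ times the surplus, which is the worst possible order (Theorem 4).

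Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 formulates the problem of a coalition. Section 5 gives the positive results and Section 6 the converse. Section 7 concludes. All proofs are in the Electronic Companion.

## 2. Literature Review

Three lines of work are relevant: river-sharing games, market games, and games on graphs.

### 2.1. River-Sharing Games

Ambec and Sprumont (2002) introduce the downstream incremental allocation for a linear river. Ambec and Ehlers (2008) allow concave benefits with satiation, so that outsiders can free-ride. They show that this allocation is stable against all coalitions when outsiders do not cooperate. After a change of variables, their model is essentially the SDG on a line. Their paper and Liu et al. (2023) are the closest to ours. We take from both the observation that a myopic outsider either reaches its capacity or leaves nothing for those downstream.

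For branching rivers, Khmelnitskaya (2010) studies values on rooted trees and sink trees, and van den Brink et al. (2012) study hierarchical solutions with several springs and externalities. Martínez and Moreno-Ternero (2026) discuss how rules for dividing pollution claims extend to branching basins. These papers focus on allocation rules. We ask when every coalition, connected or not, can be satisfied, and we know of no earlier characterization of the networks with this property.

### 2.2. Market Games

Competitive prices give core allocations in market games (Shapley and Shubik 1969) and in linear production games (Owen 1975). Montgomery (1972) prices pollution by location. Chander and Tulkens (1997) and Helm (2001) prove core existence for pollution games under convexity assumptions. Theorem 1 adapts the classical price argument, and we claim no novelty for that method. Without concavity, supporting linear prices need not exist, and Theorem 2 needs a different proof.

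### 2.3. Games on Graphs

Suppose that only connected coalitions of a graph can act. A superadditive game on a tree then has a non-empty core (Le Breton et al. 1992, Demange 2004). Our proof follows the general plan, familiar from partitioning games (Kaneko and Wooders 1982), of splitting an $m$-fold cover by coalitions into $m$ feasible outcomes. Bachrach et al. (2009) measure instability by the least stabilizing subsidy. Meir et al. (2013) show that when only connected coalitions can act, the optimal value multiplied by the treewidth plus one is enough to satisfy them all.

These results on graphs do not cover the SDG. A disconnected coalition can trade through outsiders, and many coalitions can use the same outsider. Theorem 4 shows that the treewidth bound in fact fails for the SDG.

## 3. Preliminaries

### 3.1. Water Quality Model

A *network* is a directed graph $G=(N,A)$ with no directed cycles and no parallel arcs. Its vertices are the firms $N=\{1,\dots,n\}$, numbered so that $h<i$ for each arc $(h,i)$. Each arc has a residual rate $k_{hi}>0$, and the rates on the arcs leaving a firm sum to at most one. Firm $i$ faces background pollution $\beta_i\ge0$. Given discharges $x=(x_i)_{i\in N}$, the pollution levels just before and just after outlet $i$ are

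$$
q_i(x)=\beta_i+\sum_{h:(h,i)\in A}k_{hi}\,p_h(x),\qquad p_i(x)=q_i(x)+x_i. \tag{1}
$$

### 3.2. Games with Transferable Utility

Write $\alpha(S)=\sum_{i\in S}\alpha_i$. The *core* of a game $(N,v)$ consists of the vectors $\alpha$ with $\alpha(N)=v(N)$ and $\alpha(S)\ge v(S)$ for all $S\subseteq N$. The game is *totally balanced* if its restriction to the subsets of $R$ has a non-empty core for every non-empty $R\subseteq N$.

We use the theorem of Bondareva (1963) and Shapley (1967). The restriction to $R$ has a non-empty core if and only if $\sum_{S\subseteq R}\mu_Sv(S)\le v(R)$ for all *balanced* weights. These are the weights $\mu_S\ge0$ on non-empty $S\subseteq R$ with $\sum_{S\ni i}\mu_S=1$ for each $i\in R$.

### 3.3. Notations for Networks

| Term | Meaning |
|---|---|
| $[m]$ | the set $\{1,\dots,m\}$ |
| cycle | a cycle of the underlying undirected graph, whose arcs keep their directions |
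| block | a maximal 2-connected subgraph, a bridge, or an isolated vertex of the underlying graph |
| receiver of a subgraph | a vertex entered by an arc of that subgraph |
| sender of a subgraph | a vertex left by an arc of that subgraph |
| alternating four-cycle | a cycle with arcs $(h_1,j_1),(h_1,j_2),(h_2,j_1),(h_2,j_2)$ |
| sink tree | a connected network in which each firm has at most one outgoing arc |

## 4. Sewage Discharge Problem

### 4.1. Model for a Coalition

Firm $i$ has discharge bounds $0\le a_i\le u_i$, a pollution tolerance $b_i$, and a profit function $f_i$. Throughout, $f_i$ is continuous and nondecreasing on $[a_i,u_i]$. Concavity is assumed only where stated. Firm $i$ acts *myopically* if

$$
x_i=\min\{u_i,\;b_i-q_i(x)\}. \tag{2}
$$

Let $\theta$ be the discharge vector when all firms act myopically, and let $d_i=p_i(\theta)$. We assume that $\theta_i\ge a_i$ for all $i$. This makes precise the requirement of Liu et al. that basic discharges be low relative to the tolerances.

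An *$S$-plan* is a vector $x$ with $a\le x\le u$ and $p(x)\le b$ that satisfies (2) for every $i\notin S$. The set of $S$-plans is compact and contains $\theta$. The SDG is the game

$$
v(S)=\max\Big\{\sum_{i\in S}f_i(x_i):\ x\text{ is an }S\text{-plan}\Big\}. \tag{3}
$$

On a line with background pollution only at the first firm, this is the game of Liu et al.

### 4.2. Model in Terms of Slack

It is convenient to measure everything from the myopic outcome. Put

$$
y_i=x_i-\theta_i,\quad \ell_i=\theta_i-a_i,\quad r_i=u_i-\theta_i,\quad g_i(y_i)=f_i(\theta_i+y_i)-f_i(\theta_i).
$$

The *slack* $s_i=d_i-p_i(x)$ and the *incoming slack* $e_i=q_i(\theta)-q_i(x)$ satisfy

$$
e_i=\sum_{h:(h,i)\in A}k_{hi}s_h,\qquad s_i=e_i-y_i. \tag{4}
$$

The *surplus game* is $w(S)=v(S)-\sum_{i\in S}f_i(\theta_i)$. It is the maximum of $\sum_{i\in S}g_i(y_i)$ over $S$-plans, and its core is a translate of the core of $v$.

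**Lemma 1.**

*(a) A vector $x$ is an $S$-plan if and only if $-\ell\le y\le r$, $s\ge0$, and $y_i=\min\{r_i,e_i\}$ for all $i\notin S$.*

*(b) Take any positive rates on $G$, with no restriction on their sums, any $\ell,r\ge0$, and any continuous nondecreasing $g_i$ on $[-\ell_i,r_i]$ with $g_i(0)=0$. The game defined by (4) and the constraints in (a) is the surplus game of an SDG on $G$.*

*(c) The game $w$ is nonnegative and superadditive.*

If $e_i\ge0$, the myopic choice gives $0\le y_i\le r_i$ and $s_i\ge0$. So when we construct a plan from upstream to downstream, only the members' constraints need checking.

## 5. Sewage Discharge Game

### 5.1. Core Allocations under Concave Profits

By Lemma 1(a), the grand coalition maximizes $\sum_if_i(x_i)$ subject to $a\le x\le u$ and $p(x)\le d$. With differentiable concave profits, an optimum $x^*$ has Lagrange multipliers $\lambda_i\ge0$ for the linear constraints $p_i(x)\le d_i$. Define prices from downstream to upstream by

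$$
\pi_h=\lambda_h+\sum_{i:(h,i)\in A}k_{hi}\pi_i .
$$

**Theorem 1.** *On every network, an SDG with concave profits has a non-empty core. If the profits are also differentiable, the core contains the allocation*

$$
\alpha_i=f_i(x_i^*)+\pi_i(\theta_i-x_i^*),\qquad i\in N.
$$

Each firm thus owns its myopic discharge and trades at a local price. Free-riding cannot help a deviating coalition, because it amounts to giving away quota that has a nonnegative price.

### 5.2. Positional Advantage and Rearrangement of Plans

We now drop concavity. Plans can no longer be averaged, and the shape of the network starts to matter.

**Definition 1.** A network is *thin* if each of its cycles has at most two receivers.

A receiver takes at most two arcs of a cycle, and no triangle is a directed cycle. Hence a network is thin exactly when each cycle is a triangle or an alternating four-cycle. Every orientation of a forest is thin. In general, thinness can be read off from the blocks.

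**Lemma 2.** *A network is thin if and only if each block has at most two receivers or at most two senders.*

Suppose that several coalitions each propose a plan, and each firm ranks the plans by the pollution leaving its outlet. The next lemma arranges each firm's $m$ cleanest plans in $m$ rounds. In each round, every upstream neighbor of a firm is at least as clean as that firm's plan requires.

**Lemma 3.** *Let $G$ be thin, let $T$ be a finite set, and let $1\le m\le|T|$. For each $i\in N$, let $\preceq_i$ be a linear order on $T$ and let $L_i$ be the set of its first $m$ elements. Then there are bijections $\varphi_i:[m]\to L_i$ such that*

$$
\varphi_h(\nu)\preceq_h\varphi_i(\nu)\qquad\text{for all }(h,i)\in A,\ \nu\in[m]. \tag{5}
$$

A firm may be an outsider in some of its cleanest plans. Here its positional advantage helps. If it passes on less pollution as an outsider than it does in some plan where it is a member, then as an outsider it must be discharging at capacity. The discharge it makes as a member can therefore be substituted without harm downstream. This leads to a statement that does not involve profits at all.

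**Proposition 1.** *Let $G$ be thin and let $R\subseteq N$ be non-empty. Let $(S_t)_{t\in T}$ be a finite family of subsets of $R$, with repetitions allowed, that contains each $i\in R$ exactly $m\ge1$ times. Let $x^t$ be an $S_t$-plan for each $t$. Then there are $R$-plans $\tilde x^1,\dots,\tilde x^m$ such that, for each $i\in R$, the list $(\tilde x_i^\nu)_{\nu\in[m]}$ is a permutation of $(x_i^t)_{t:\,i\in S_t}$.*

### 5.3. Core Non-emptiness without Concavity

Proposition 1 supplies the inequalities required by the Bondareva–Shapley theorem.

**Theorem 2.** *On a thin network, every SDG with continuous nondecreasing profits is totally balanced. In particular, its core is non-empty.*

Total balancedness has a practical meaning. Any group of firms, such as those in one jurisdiction, can form a stable agreement while the rest of the basin acts myopically.

On sink trees we can also name a core allocation. It is the hierarchical outcome of Demange (2004), which on a line is the allocation used by Ambec and Ehlers (2008) and Liu et al. (2023, Lemma 9). Let $U_i$ consist of $i$ and all firms from which a directed path leads to $i$.

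**Proposition 2.** *On a sink tree, with continuous nondecreasing profits, the core contains the allocation*

$$
\alpha_i=v(U_i)-\sum_{h:(h,i)\in A}v(U_h),\qquad i\in N.
$$

## 6. Games on Networks That Are Not Thin

Let

$$
w^*=\min\{\alpha(N):\ \alpha(S)\ge w(S)\text{ for all }S\subseteq N\}.
$$

The least subsidy that stabilizes the grand coalition is $w^*-w(N)$. It is zero exactly when the core is non-empty.

### 6.1. Necessity of Thinness

**Example 1.** A river divides below firm 1, passes firms 2 and 3 on the two sides of an island, and rejoins at firm 4. Firm 1 can make a cut at cost 1, which lets each of firms 2 and 3 gain 1 from a small expansion. Instead of expanding, either of these two can make a large cut at no cost. Firm 4 gains 1 if at least one of them does so. Then

$$
w(\{1,2,3\})=w(\{2,4\})=w(\{3,4\})=w(N)=1.
$$

No firm lies in more than two of the three proper coalitions, so $w^*\ge3/2$ and the core is empty. Exact data are obtained by applying the construction in EC.1.8 to this cycle.

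The same conflict can be built on any cycle with at least three receivers.

**Theorem 3.** *Every network that is not thin carries an SDG with $w(N)=1$ and $w^*\ge3/2$. It also carries an SDG with strictly increasing polynomial profits and an empty core. Consequently, the following are equivalent for a network $G$:*

1. *$G$ is thin;*
2. *every SDG on $G$ is totally balanced;*
3. *every SDG on $G$ with strictly increasing polynomial profits has a non-empty core.*

Here "every SDG" ranges over all the data, including the residual rates.

### 6.2. The Largest Subsidy

One might expect a network close to a forest to need only a small subsidy. This is false.

**Theorem 4.** *Every SDG with $n$ firms satisfies $w^*\le\sqrt n\,w(N)$. For each integer $K\ge2$ there is an SDG with $n=K^2+K+1$ firms such that*

$$
w(N)=1,\qquad w^*\ge K/2>(\sqrt n-1)/2,
$$

*and whose network becomes a forest when one firm is deleted. In particular, this network has treewidth at most two.*

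The upper bound follows from Bachrach et al. (2009). The new part is that its order is attained on such simple networks.

## 7. Conclusion

The core theorem of Liu et al. (2023) assumes both a line and concave profits. Either assumption suffices alone. Concavity gives stability on every acyclic network. Without concavity, the networks that guarantee stability for all data are exactly the thin ones.

Our proof for general thin networks gives no closed formula for a core allocation, and finding one would be useful. We have also kept the assumption that outsiders act separately and myopically. Allowing them to form coalitions of their own leads to a different game, which we have not studied.

---

# Electronic Companion

## EC.1. Technical Proofs

### EC.1.1. Proof of Lemma 1

(a) We have $d_i=\min\{q_i(\theta)+u_i,b_i\}$, so $s\ge0$ implies $p(x)\le b$. Conversely, suppose that $x\le u$ and $p(x)\le b$. If $s_h\ge0$ for all $h<i$, then $q_i(x)\le q_i(\theta)$, and hence $p_i(x)\le d_i$. By induction, $s\ge0$.

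Rule (2) reads $y_i=\min\{r_i,\,e_i+b_i-d_i\}$. If $d_i=b_i$, this is the stated rule. If $d_i<b_i$, then $r_i=0$, and both rules give $y_i=0$ because $e_i\ge0$.

(b) For $\eta>0$, multiply $y_i,s_i,e_i,\ell_i,r_i$ by $\eta^i$ and rescale the argument of $g_i$ accordingly. The game is unchanged, and the rate on $(h,i)$ becomes $\eta^{i-h}k_{hi}$. For small $\eta$, the rates leaving each firm sum to at most one. With the rescaled data, set

$$
\beta=0,\quad a=0,\quad u=\ell+r,\quad b_i=p_i(\ell),\quad f_i(x_i)=g_i(x_i-\ell_i)-g_i(-\ell_i).
$$

Induction on $i$ gives $\theta=\ell$, so this SDG has the required surplus game.

(c) The plan $y=0$ gives $w\ge0$. Let $S$ and $S'$ be disjoint, with optimal plans $y$ and $y'$. Let $\hat y$ agree with $y$ on $S$, agree with $y'$ on $S'$, and be myopic elsewhere. We show by induction that $\hat s\ge s+s'$. At firm $i$, the induction hypothesis gives $\hat e_i\ge e_i+e_i'$.

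If $i\in S$, then $\hat s_i\ge s_i+e_i'\ge s_i+s_i'$, because $y_i'\ge0$. The case $i\in S'$ is symmetric. For any other $i$,

$$
\hat s_i=(\hat e_i-r_i)^+\ge(e_i-r_i)^++(e_i'-r_i)^+=s_i+s_i'.
$$

Thus $\hat y$ is an $(S\cup S')$-plan of value $w(S)+w(S')$. ∎

### EC.1.2. Proof of Theorem 1

Suppose first that the profits are differentiable. By (4) and the definition of $\pi$, every $y$ satisfies

$$
\sum_i\pi_iy_i=\sum_i\pi_i(e_i-s_i)=-\sum_h\lambda_hs_h. \tag{EC.1}
$$

The Lagrangian $\sum_ig_i(y_i)+\sum_h\lambda_hs_h$ therefore equals $\sum_i(g_i(y_i)-\pi_iy_i)$. Put $y^*=x^*-\theta$. By concavity and the optimality conditions, $y_i^*$ maximizes $g_i(y_i)-\pi_iy_i$ on $[-\ell_i,r_i]$. Complementary slackness and (EC.1) give $\sum_i\pi_iy_i^*=0$.

Let $\bar\alpha_i=\alpha_i-f_i(\theta_i)=g_i(y_i^*)-\pi_iy_i^*$. Then $\bar\alpha(N)=w(N)$. Let $y$ be an optimal $S$-plan. We have $\pi\ge0$, $s\ge0$, and $y_i\ge0$ for $i\notin S$. So (EC.1) gives $\sum_{i\in S}\pi_iy_i\le0$, and

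$$
\bar\alpha(S)\ge\sum_{i\in S}\big(g_i(y_i)-\pi_iy_i\big)\ge w(S).
$$

For general concave profits, approximate each $f_i$ uniformly by its Bernstein polynomials, which are concave and nondecreasing. The sets of plans do not depend on the profits, so the games converge. Core allocations of the approximating games form a bounded sequence, and any limit point lies in the core of $v$. ∎

### EC.1.3. Proof of Lemma 2

In a cycle, the number of vertices with two incoming arcs equals the number with two outgoing arcs. A cycle therefore has as many senders as receivers. Each cycle lies in a block, so the condition on blocks implies thinness.

Conversely, let $B$ be a block of a thin network. If $B$ has at most three vertices, it has at most two receivers, since its lowest-numbered vertex is not one. So assume that $B$ is 2-connected with at least four vertices.

An *ear* of a cycle $C$ is an undirected path in $B$ between two distinct vertices of $C$ that uses no other vertex and no arc of $C$. By 2-connectivity, every vertex of $B$ outside $C$ lies on an ear. If $C$ is a triangle, such an ear yields a longer cycle. By thinness, $B$ thus contains an alternating four-cycle $C$. Let its senders be $h_1,h_2$ and its receivers $j_1,j_2$.

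An ear with an interior vertex creates a cycle of length at least five, unless it has exactly one interior vertex and its ends are opposite on $C$. Hence, for each vertex of $B$ outside $C$, its set of neighbors on $C$ is either $\{h_1,h_2\}$ or $\{j_1,j_2\}$. No two such vertices are adjacent, since they would lie on an ear with two interior vertices. So $B$ consists of $C$ and internally disjoint ears of length one or two, each joining $h_1$ to $h_2$ or $j_1$ to $j_2$.

Ears of both kinds cannot occur. One of each kind, together with the arcs $(h_2,j_1)$ and $(h_1,j_2)$, would form a cycle whose receivers include $j_1$, $j_2$ and a vertex of the ear from $h_1$ to $h_2$.

Suppose that all ears join $h_1$ to $h_2$. An ear of length two forms a four-cycle with $j_1$. This cycle is alternating, so both arcs of the ear enter its interior vertex. Thus $h_1$ and $h_2$ are the only senders of $B$. Symmetrically, if all ears join $j_1$ to $j_2$, then these are the only receivers. ∎

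### EC.1.4. Proof of Lemma 3

It suffices to treat one block. Indeed, the blocks can be listed so that each shares at most one vertex with the union of the earlier ones. Applying a common permutation of $[m]$ to the bijections of a block preserves (5), and can make them agree with the earlier choice at the shared vertex. Isolated vertices impose no condition. By Lemma 2, two cases remain.

*Case 1: all receivers of the block are among two vertices $j_1,j_2$.*

Choose $\varphi_{j_1}$ and $\varphi_{j_2}$ so that each element of $L_{j_1}\cap L_{j_2}$ has the same label under both. Then $\varphi_{j_2}(\nu)$ either equals $\varphi_{j_1}(\nu)$ or lies outside $L_{j_1}$. In both cases $\varphi_{j_1}(\nu)\preceq_{j_1}\varphi_{j_2}(\nu)$. The same holds with the roles exchanged, which settles any arc between $j_1$ and $j_2$.

The sets $\{\varphi_{j_1}(\nu),\varphi_{j_2}(\nu)\}$, $\nu\in[m]$, are pairwise disjoint. For any other vertex $h$, let $t_\nu$ be the $\preceq_h$-first element of the $\nu$-th set. These $m$ elements are distinct. If $t_\nu$ is the $c$-th of them in the order $\preceq_h$, let $\varphi_h(\nu)$ be the $c$-th element of $T$ in that order. Then $\varphi_h$ is a bijection onto $L_h$, and $\varphi_h(\nu)\preceq_ht_\nu$. This gives (5) for all arcs of the block that leave $h$.

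*Case 2: all senders of the block are among two vertices $h_1,h_2$.*

An *$M$-array* is a subset of $[M]^2$ with exactly one point in each row and each column. Points are compared coordinatewise.

*Claim.* For each $M$-array $Q$ with $M\ge2$, there is an $(M-1)$-array $Q'$ with the following property. For every $z\in Q$, some bijection $Q\setminus\{z\}\to Q'$ sends each point to a point less than or equal to it.

To prove the claim, list the maximal points of $Q$ as $z_c=(\xi_c,\eta_c)$, $c\in[l]$, where

$$
\xi_1<\dots<\xi_l=M,\qquad M=\eta_1>\dots>\eta_l.
$$

Form $Q'$ by replacing them with the $l-1$ points $z_c'=(\xi_c,\eta_{c+1})$, $1\le c<l$. This is an $(M-1)$-array, and $z_c'$ lies below both $z_c$ and $z_{c+1}$.

Given $z\in Q$, choose a maximal point $z_{c_0}\ge z$. Send $z_c$ to $z_c'$ for $c<c_0$, and to $z_{c-1}'$ for $c>c_0$. If $z\ne z_{c_0}$, send $z_{c_0}$ to $z$. Fix all remaining points of $Q\setminus\{z\}$. This proves the claim.

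Now let $P(t)$ be the pair of ranks of $t$ under $\preceq_{h_1}$ and $\preceq_{h_2}$. These points form a $|T|$-array. Apply the claim repeatedly until an $m$-array $\{\zeta_1,\dots,\zeta_m\}$ remains. At each step, any $m$ points of the current array omit some point, so they map injectively and downward into the next array. Composing these maps for the set $P(L_i)$ gives, for each vertex $i$ of the block, a bijection $\varphi_i:[m]\to L_i$ with

$$
\zeta_\nu\le P(\varphi_i(\nu))\qquad\text{for all }\nu\in[m]. \tag{EC.2}
$$

For $i=h_1$, the first coordinates on each side of (EC.2) run through $[m]$. They are therefore equal for every $\nu$. Comparing with (EC.2) for any other $i$ gives $\varphi_{h_1}(\nu)\preceq_{h_1}\varphi_i(\nu)$. The second coordinate gives the same conclusion for $h_2$. Every arc of the block leaves $h_1$ or $h_2$, so (5) holds. ∎

### EC.1.5. Proof of Proposition 1

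For $i\in N$, let $T_i=\{t\in T:i\in S_t\}$. Define $\preceq_i$ by listing $T$ in increasing order of $p_i(x^t)$. Among equal values, put the elements of $T_i$ first, and break the remaining ties arbitrarily. Take $L_i$ and $\varphi_i$ from Lemma 3.

For $i\in R$ we have $|L_i|=|T_i|=m$. Choose a bijection $\sigma_i:L_i\to T_i$ that fixes $L_i\cap T_i$ pointwise. We claim that

$$
x_i^{\sigma_i(t)}\le x_i^t\qquad\text{for all }t\in L_i. \tag{EC.3}
$$

Only the case $t\in L_i\setminus T_i$ needs proof. Then $t'=\sigma_i(t)$ lies in $T_i\setminus L_i$, so $t$ precedes $t'$. The tie-breaking rule forces $p_i(x^t)<p_i(x^{t'})\le b_i$. Firm $i$ is myopic in $x^t$ and its tolerance is not reached, so $x_i^t=u_i$. This proves (EC.3).

For $\nu\in[m]$, define $\tilde x^\nu$ from upstream to downstream. Put $\tilde x_i^\nu=x_i^{\sigma_i(\varphi_i(\nu))}$ for $i\in R$, and use rule (2) for $i\notin R$. We prove by induction on $i$ that

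$$
a_i\le\tilde x_i^\nu\le u_i\qquad\text{and}\qquad p_i(\tilde x^\nu)\le p_i\big(x^{\varphi_i(\nu)}\big). \tag{EC.4}
$$

Let $t=\varphi_i(\nu)$. For each arc $(h,i)$, the induction hypothesis and (5) give

$$
p_h(\tilde x^\nu)\le p_h\big(x^{\varphi_h(\nu)}\big)\le p_h(x^t).
$$

Hence $q_i(\tilde x^\nu)\le q_i(x^t)$. If $i\in R$, then (EC.4) follows from (EC.3).

If $i\notin R$, then $i$ is myopic in both $\tilde x^\nu$ and $x^t$. So $a_i\le x_i^t\le\tilde x_i^\nu\le u_i$, and

$$
p_i(\tilde x^\nu)=\min\{q_i(\tilde x^\nu)+u_i,b_i\}\le\min\{q_i(x^t)+u_i,b_i\}=p_i(x^t).
$$

This completes the induction. By (EC.4), $p(\tilde x^\nu)\le b$, so each $\tilde x^\nu$ is an $R$-plan. For $i\in R$, the map $\sigma_i\circ\varphi_i$ is a bijection from $[m]$ to $T_i$, which gives the required permutation. ∎

### EC.1.6. Proof of Theorem 2

Fix a non-empty $R\subseteq N$. The balanced weights form a polytope with rational vertices, so it suffices to consider weights $\mu_S=m_S/m$ with integers $m_S\ge0$ and $m\ge1$. List each coalition $S$ exactly $m_S$ times, each time with an optimal $S$-plan. Every firm of $R$ occurs $m$ times in this list. Proposition 1 gives $R$-plans $\tilde x^\nu$ with

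$$
m\sum_S\mu_Sv(S)=\sum_{t}\sum_{i\in S_t}f_i(x_i^t)=\sum_{\nu=1}^m\sum_{i\in R}f_i(\tilde x_i^\nu)\le m\,v(R).
$$

The Bondareva–Shapley theorem completes the proof. ∎

### EC.1.7. Proof of Proposition 2

In a sink tree, $U_i$ is the disjoint union of $\{i\}$ and the sets $U_h$ with $(h,i)\in A$. Put

$$
\bar\alpha_i=\alpha_i-f_i(\theta_i)=w(U_i)-\sum_{h:(h,i)\in A}w(U_h).
$$

Telescoping gives $\bar\alpha(U_i)=w(U_i)$. Since $U_n=N$, we have $\bar\alpha(N)=w(N)$.

No arc enters $U_i$ from outside. Hence $w(U_i)$ is the maximum of $\sum_{j\in U_i}g_j(y_j)$ subject only to the bounds and to $s\ge0$ on $U_i$. Restricting an optimal solution to each $U_h$ with $(h,i)\in A$ shows that $\bar\alpha_i\le g_i(r_i)$.

Let $y$ be an optimal $S$-plan and let $F=\{j\notin S:y_j=r_j\}$. Every firm outside $S\cup F$ has zero slack. Let $C$ be a connected component of the subgraph induced by $S\cup F$, and let $i$ be its most downstream firm. Then $U_i\setminus C$ is the disjoint union of the sets $U_h$, $h\in J$, where $J$ consists of the firms outside $C$ with an arc into $C$. Each $h\in J$ lies outside $S\cup F$, so $s_h=0$.

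Replace $y$ on each such $U_h$ by an optimal solution for $U_h$. No slack in $C$ decreases, so the result is feasible for $U_i$. Therefore

$$
\bar\alpha(C)=w(U_i)-\sum_{h\in J}w(U_h)\ge\sum_{j\in C}g_j(y_j).
$$

Summing over the components gives $\bar\alpha(S)+\bar\alpha(F)\ge w(S)+\sum_{j\in F}g_j(r_j)$. As $\bar\alpha_j\le g_j(r_j)$ for all $j$, we obtain $\bar\alpha(S)\ge w(S)$. ∎

### EC.1.8. Proof of Theorem 3

By Lemma 1(b), we may specify the instance in terms of slack. Let $C$ be a cycle with at least three receivers, and let $W$ be a set of three of them. They cut $C$ into paths $P_1,P_2,P_3$. Any two of these share exactly one vertex, which lies in $W$.

*Roles.* Call a vertex of $C$ a *spring*, a *passage* or a *confluence* if zero, one or two arcs of $C$ enter it, respectively. Thus $W$ contains no spring.

- The *sellers* are the springs and the passages in $W$.
- The *buyers* are the confluences and the passages in $W$.
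- The *relays* are the passages outside $W$.

A *link* is a directed path in $C$, with at least one arc, whose interior vertices are relays and whose ends are not. It runs from a seller to a buyer. Each $P_t$ is a concatenation of links, and consecutive links of $P_t$ meet at a spring or at a confluence outside $W$.

All links leaving a given seller lie in one path $P_t$, and we say that the seller *belongs* to it. For each $t$, choose one seller belonging to $P_t$ as its *leader*. For a seller $i$, let $\gamma_i\ge0$ be the number of links leaving $i$, reduced by one if $i$ is a leader. For a buyer $j$, let $\tau_j=1$ if $j\in W$ and $\tau_j=2$ otherwise.

*Data.* Put $\ell_i=1$ for sellers and $r_j=\tau_j/10$ for buyers. All other entries of $\ell$ and $r$ are zero. The functions $g_i$ vanish at zero and are defined as follows.

- For a seller, $g_i=-\gamma_i$ on $[-1,-0.1]$, and $g_i$ is linear on $[-0.1,0]$.
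- For a buyer, $g_j=0$ on $[0,r_j-0.04]$, and $g_j$ then rises linearly to $\tau_j$ at $r_j$.

An arc of $C$ has rate $0.1$ if it enters a buyer and rate $1$ if it enters a relay. Every other arc of $G$ has rate $\varepsilon>0$.

Let $s^0$ and $e^0$ be the solution of (4) with $\varepsilon$ replaced by zero. The slack is continuous in $(\varepsilon,y)$, and the box $-\ell\le y\le r$ is compact. We can therefore fix $\varepsilon$ so small that $|s_i-s_i^0|\le0.01$ for all $i$ and all $y$ in the box.

*Step 1: the vertex set $S_t$ of $P_t$ has $w(S_t)\ge1$.*

Give $y_i=-1$ to the first vertex of each link of $P_t$, and $y_j=r_j$ to the last. These choices do not conflict, because each end of $P_t$ meets only one of its links. Relays have $y_i=0$, and outsiders act myopically.

By induction from upstream to downstream, all slacks are nonnegative, and the slack is at least one at every vertex of a link of $P_t$ other than its last. At a last vertex $j$ this uses the fact that exactly $\tau_j$ links of $P_t$ enter $j$, so that $e_j\ge r_j$. The buyers' total gain equals the number of links of $P_t$. The sellers' total cost is one less. Hence $w(S_t)\ge1$.

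*Step 2: $w(N)\le1$.*

Take any $N$-plan $y$. Call a seller *active* if $y_i\le-0.1$, and a buyer *active* if $y_j>r_j-0.04$. No firm is active in both roles, and

$$
\sum_ig_i(y_i)\le\sum_{\text{active buyers }j}\tau_j-\sum_{\text{active sellers }i}\gamma_i. \tag{EC.5}
$$

A relay has the same value of $s^0$ as its predecessor on $C$. Since $1+0.1\cdot\frac{10}9=\frac{10}9$, induction gives $s_i^0\le\frac{10}9$ for all sellers and relays. An inactive seller therefore has $s_i^0\le\frac19+0.1<\frac14$.

For a buyer $j$, feasibility gives $y_j=e_j^0-s_j^0\le e_j^0+0.01$. Here $e_j^0$ is one tenth of the sum of $s^0$ over the sellers of the one or two links entering $j$. Suppose that fewer than $\tau_j$ of these links have active sellers.

- If $\tau_j=1$, then $y_j\le0.1\cdot\frac12+0.01=0.06$.
- If $\tau_j=2$, then $y_j\le0.1\left(\frac{10}9+\frac14\right)+0.01<0.16$.

In both cases $j$ is inactive. So for each active buyer $j$ we can mark exactly $\tau_j$ entering links that have active sellers.

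The right side of (EC.5) now equals $\Delta_1+\Delta_2+\Delta_3$, where

$$
\Delta_t=\mathbf 1\{\text{the leader of }P_t\text{ is active}\}-\#\{\text{unmarked links of }P_t\text{ with an active seller}\}.
$$

Each $\Delta_t$ is an integer and is at most one. Suppose that $\Delta_t=1$. Then the leader is active, and every link of $P_t$ with an active seller is marked. So at least one link of $P_t$ is marked.

If a link of $P_t$ is marked, so is each adjacent link of $P_t$. Indeed, the two meet either at an active spring, or at an active confluence with $\tau_j=2$. Hence all links of $P_t$ are marked.

This cannot happen for two of the paths. If their common vertex in $W$ is a confluence, it has at most one marked link. If it is a passage, it would be active in both roles. So at most one $\Delta_t$ is positive, and $w(N)\le1$.

*Step 3: conclusion.*

Steps 1 and 2 and Lemma 1(c) give $w(N)=1$. Suppose that $\alpha(S)\ge w(S)$ for all $S$. Then $\alpha\ge0$. Each firm lies in at most two of the sets $S_t$, so

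$$
2\alpha(N)\ge w(S_1)+w(S_2)+w(S_3). \tag{EC.6}
$$

Thus $w^*\ge3/2$.

Now replace each $f_i$ by a close Bernstein approximation plus a small increasing linear term. If $a_i=u_i=0$, use $f_i(x_i)=x_i$. The new profits are polynomials that are strictly increasing on their domains, and the sets of plans are unchanged. For close enough approximations, $\sum_tw(S_t)>2w(N)$ still holds. By (EC.6), the core is empty.

This shows that statement 3 implies statement 1. Statement 1 implies statement 2 by Theorem 2, and statement 2 clearly implies statement 3. ∎

### EC.1.9. Proof of Theorem 4

Bachrach et al. (2009, Theorem 3.5) prove that a nonnegative superadditive game $w$ on $n$ players can be stabilized by a subsidy of at most $(\sqrt n-1)w(N)$. With Lemma 1(c), this gives the upper bound.

For the lower bound we again use Lemma 1(b). Put

$$
\Lambda=2K^2+2,\qquad D_j=(K-1)\Lambda^j,\qquad H=D_K+1,\qquad \Gamma=4K^2\Lambda^K.
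$$

The firms are $o_j$ and $\omega_j$ for $j\in[K]$, $c_{ij}$ for distinct $i,j\in[K]$, and $z$. The arcs $(o_j,c_{ij})$, $(c_{ij},z)$ and $(z,\omega_j)$ have rate one, and the arcs $(o_j,\omega_j)$ have rate $\Gamma$. Deleting $z$ leaves $K$ disjoint stars.

Each function $g$ is the piecewise linear interpolation of the points in the table. The first and last abscissas give $-\ell$ and $r$.

| Firm | Points $(y,g(y))$ |
|---|---|
| $o_j$ | $(-1,-(K-1)H),\ (-\tfrac12,-(K-1)H),\ (0,0)$ |
| $c_{ij}$ | $(-\Lambda^i,-\Lambda^i),\ (-1,-\Lambda^i),\ (0,0),\ (\tfrac12,0),\ (1,H)$ |
| $z$ | $(0,0)$ |
| $\omega_j$ | $(0,0),\ (\Gamma+D_j-1,0),\ (\Gamma+D_j,D_j+1)$ |

*Step 1: $w^*\ge K/2$.*

Let $S_j=\{o_j,\omega_j\}\cup\{c_{ij},c_{ji}:i\ne j\}$. Its members choose

$$
y_{o_j}=-1,\qquad y_{c_{ij}}=1,\qquad y_{c_{ji}}=-\Lambda^j,\qquad y_{\omega_j}=\Gamma+D_j.
$$

Then $s_{o_j}=1$ and $s_z=D_j$, and these choices define an $S_j$-plan. Its value is

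$$
-(K-1)H+(K-1)H-D_j+(D_j+1)=1.
$$

Each firm lies in at most two of $S_1,\dots,S_K$. As in (EC.6), it follows that $w^*\ge K/2$. Also $w(N)\ge1$ by Lemma 1(c).

*Step 2: $w(N)\le1$.*

Take any $N$-plan. Say that $c_{ij}$ *sells* if $y_{c_{ij}}\le-1$, and that $\omega_j$ *earns* if $g_{\omega_j}(y_{\omega_j})>0$. Let $Z$ be the sum of $\Lambda^i$ over all selling firms $c_{ij}$, which is their total cost. Since $s_{o_j}\le1$ for all $j$, we have

$$
s_z\le Z+2K^2\le\Gamma/2.
$$

If $\omega_j$ earns, then $\Gamma s_{o_j}+s_z>\Gamma+D_j-1$. This forces $s_{o_j}>\frac12$ and $Z>D_j-1-2K^2$. Both $Z$ and $D_j$ are multiples of $\Lambda$, so

$$
\omega_j\text{ earns}\quad\Longrightarrow\quad s_{o_j}>\tfrac12\ \text{ and }\ Z\ge D_j. \tag{EC.7}
$$

Let $E_j$ be the total surplus of $o_j$, $\omega_j$ and the non-selling firms $c_{ij}$, $i\ne j$. The plan has value $\sum_jE_j-Z$.

If $s_{o_j}\le\frac12$, then $y_{c_{ij}}\le\frac12$ for all $i\neq j$ and $\omega_j$ does not earn, so $E_j\le0$. Otherwise $o_j$ pays $(K-1)H$, while each non-selling $c_{ij}$ gains at most $H$, and $\omega_j$ gains at most $D_j+1\le H$. In both cases,

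$$
E_j\le g_{\omega_j}(y_{\omega_j}),\qquad\text{and}\qquad E_j\le0\ \text{ if }c_{ij}\text{ sells for some }i. \tag{EC.8}
$$

If no $\omega_j$ earns, the value is at most zero. Otherwise let $j$ be the largest index such that $\omega_j$ earns.

Suppose that some $c_{ih}$ with $i>j$ sells. Then

$$
Z\ge\Lambda^{j+1}\ge K^2\Lambda^j\ge\sum_{h\le j}(D_h+1),
$$

and the value is at most zero by (EC.8).

Suppose instead that no such firm sells. The sellers with first index below $j$ contribute at most $K^2\Lambda^{j-1}<\Lambda^j$ to $Z$. By (EC.7), all $K-1$ firms $c_{jh}$, $h\ne j$, must then sell. So (EC.8) gives $E_h\le0$ for every $h\ne j$, and the value is at most $D_j+1-Z\le1$.

Hence $w(N)=1$. Finally, $n<(K+1)^2$ gives $K>\sqrt n-1$. ∎
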